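# Dimensionality or History: Worst-Case Memory Lower Bounds for SLAM on a Prescribed Route

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the memory needed for simultaneous localization and mapping (SLAM) when the mapper does not choose the route. It is shown that, in the worst case, every recursive algorithm suffers either the curse of dimensionality or the curse of history. Two models are treated. The first is a static grid of \(M\) cells, explored for \(T\) steps under known commands, with moves that may stall and a sensor that reads on command. For a suitable prior and command sequence, the Bayes estimate recovers the map exactly with high probability. Yet any filter with fewer than \(c\min\{T/\log^3T,\,2^{cM^{1/6}}\}\) bits mislabels a quarter of the cells with probability at least 1/3. The second model is planar SLAM with \(M\) labeled landmarks and Gaussian noise, on a route that may depend on the map and is known only through the sensors. At every fixed noise level, there are routes whose records certify an accurate map, but on which a filter needs \(\min\{T,2^M\}/\mathrm{poly}(M)\) bits to avoid an error of one eighth of the map's diameter. For small noise, eight landmarks suffice to separate batch least squares from every filter with less than a fixed power of \(T\) bits. The bounds are unconditional and apply to Bayesian and non-Bayesian algorithms alike.

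## I. INTRODUCTION

This paper asks whether the sensor record of a mapping robot can be replaced by a small running summary. The mapper sees each reading once, may compute without limit, and is charged only for what it remembers. It is required to produce a rough map on routes where the complete record yields an accurate one. It is shown that this can require a summary almost as large as the record, until the summary is exponentially large in a power of the map size. In particular, no filter with memory polynomial in \(M\) and \(\log T\) meets the requirement on all routes.

The question comes from the non-Bayesian approach to planning, localization and mapping in [1]. There, the cost of SLAM is attributed to the correlations that Bayesian filtering creates between map components, and Rao-Blackwellized particle filters are described as exchanging this curse of dimensionality for a curse of history. The remedy proposed is one small recursive estimator per component. When the pose is known, these estimators converge under every non-anticipative policy, so that mapping is separated from planning. The approach is extended in [2] to a robot that is localized by a sparse set of landmarks. This leaves open whether the two curses belong to the Bayesian method or to the problem.

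The same question runs through the SLAM literature. The extended Kalman filter [3], sparse information filters [4] and FastSLAM [5] are all running summaries, and each is known to become overconfident in some circumstances [6]–[8]. Practice has largely moved to batch optimization [9], supported by experimental comparisons with filtering [10]. Its memory, however, grows with time, and keeping that memory bounded is a standing concern [11]. The failures in [6]–[8] concern particular algorithms, and do not exclude a better filter. The results below exclude one in the worst case.

Both constructions follow one plan. The map contains an *address* \(\alpha\), which has exponentially many possible values, and one bit \(b\) that affects the map on a large scale. For each possible address \(a\), the robot drives a lap whose readings say: "if \(\alpha=a\), then \(b=\beta_a\)." Because the pose is uncertain, all these laps together reveal almost nothing about \(\alpha\). The address is measured only afterwards, so the filter must have kept a constant fraction of the table \((\beta_a)\). The work lies in producing such conditional statements with ordinary motion and sensing, without leaking the address over exponentially many laps.

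Section II collects the tools that are needed, and Section III defines the models. Sections IV and V give the constructions and results for grids and for landmarks. Section VI discusses their scope and their relation to earlier work. The proofs are in the Appendix.

## II. PRELIMINARIES

A *filter with \(s\) bits* has a state in \(\{0,1\}^s\). At each step, the new state is an arbitrary measurable function of the time, the old state, the current readings and a random seed independent of the data. The output is a function of the final state and the seed. The filter may be designed with full knowledge of the model and of the family of instances.

The following lemma is the standard one-way bound for the index problem [12], in the form used here.

**Lemma 1.** *Let \(A\) be a set of size \(n\), and let a record \((Y_1,Y_2)\) be split at a fixed time. Suppose that the law of \((\alpha,b,Y_1,Y_2)\) is within total variation distance 0.01 of its law in an ideal experiment in which*

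- *\(\alpha\) is uniform on \(A\), \(\beta\) is uniform on \(\{0,1\}^A\), and \(b=\beta_\alpha\);*
- *\((\beta,Y_1)\) is independent of \((\alpha,Y_2)\).*

*Then any guess of \(b\) formed from \(\alpha\) and the output of a filter with at most \(n/20\) bits is wrong with probability greater than 1/3.*

**Proof.** See Appendix.

Besides the inequalities of Hoeffding, Chernoff and Doob, one tail bound is used [13, Lemma 1]. If \(\Gamma\) is a standard Gaussian vector of dimension \(f\) and \(g>0\), then

\[
P\big(\big|\,\|\Gamma\|^2-f\,\big|>2\sqrt{fg}+2g\big)\le 2e^{-g}. \tag{1}
\]

## III. MODELING AND PROBLEM FORMULATION

### A. The Grid Model

The room is a square grid of \(M\) cells, each holding a fixed unknown bit. This is the deterministic case of the environment in [1]. The robot starts at the southwest corner \((0,0)\). The commands are North, South, East, West and Sense, and the mapper knows them.

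**A 1.** A move advances one cell with probability \(p\in(0,1)\) and otherwise leaves the robot in place. A move into a wall has no effect, and moves return no reading. Sense leaves the robot in place and returns the bit of the current cell, correctly with probability \(1/2+\epsilon\), where \(0<\epsilon\le1/2\). It does not identify the cell. All these random events are independent.

### B. The Landmark Model

The plane is identified with \(\mathbb C\). A *configuration* consists of a map \(m=(m_0,\dots,m_{M-1})\in\mathbb C^M\) and poses \((z_t,\phi_t)\in\mathbb C\times\mathbb R\), \(0\le t\le T\). The odometry readings at step \(t\) are

\[
v_t=e^{-i\phi_{t-1}}(z_t-z_{t-1})+\sigma\xi_t,\qquad \omega_t=\phi_t-\phi_{t-1}+\sigma\gamma_t. \tag{2}
\]

A sighting of landmark \(k\) returns the label \(k\) and

\[
y_{t,k}=e^{-i\phi_t}(m_k-z_t)+\sigma\zeta_{t,k}. \tag{3}
\]

**A 2.** The real coordinates of \(\xi_t,\gamma_t,\zeta_{t,k}\) are independent standard Gaussians, and \(\sigma>0\) is known. The speed satisfies \(|z_t-z_{t-1}|\le1\). Landmark \(k\) is sighted at step \(t\) exactly when \(|m_k-z_t|\le1\).

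A *scenario* is a deterministic configuration observed under A 2. Its route is fixed in advance and is therefore non-anticipative. The mapper receives only (2) and (3). The error is measured after alignment:

\[
\operatorname{dist}(\hat m,m)=\min_G\max_k|G(\hat m_k)-m_k|,
\]

where \(G\) ranges over orientation-preserving rigid motions. The diameter of the map is denoted by \(\operatorname{diam}(m)\).

### C. Problem Formulation

A memory bound is meaningful only if the record determines the map. Three benchmarks are used to establish this.

- **Bayes estimate.** In the grid model the commands do not depend on the map, and the benchmark is the most probable map under the posterior.
- **Certifying mapper.** In the landmark model the route may depend on the map, so a benchmark must not rely on a convention linking the two. A *certifying mapper* reads the whole record and returns a map \(\hat m\) and a radius \(\hat\rho\in(0,\infty]\). It must satisfy \(P(\operatorname{dist}(\hat m,m)>\hat\rho)\le0.01\) in *every* scenario with the given \(M\) and \(T\).
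- **Batch least squares.** This is any global minimizer, over all configurations, of the sum of squared residuals of the recorded readings (2) and (3).

The problem is to find how many bits a filter needs to produce even a rough map when one of these benchmarks produces an accurate one.

## IV. GRID MAPPING: KNOWN COMMANDS

### A. The Maps

Fix \(k\ge1\) and an integer width \(w\) of order \(k^2\). *Strip \(c\)* of either coordinate is the interval \([cw,(c+1)w)\), and a *tile* is a product of two strips. An address is a word \(a\in\{0,1\}^k\), extended by \(a_0=a_{k+1}=a_{k+2}=0\).

Each address defines a staircase of runs \(j=0,\dots,k+2\). Run \(j\) goes East if \(j\) is even and North if \(j\) is odd, and it aims at the center of strip

\[
c_j=j+1+a_j.
\]

The end of run \(j\) is called *stop \(j\)*. For \(j\ge1\), the tile intended for stop \(j\) determines, and is determined by, the triple \((j,a_{j-1},a_j)\).

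The map with address \(\alpha\) and bit \(b\) assigns values to the cells \((x,y)\) as follows.

- For \(1\le j\le k+1\), the tile \((j,\alpha_{j-1},\alpha_j)\) is *marked* and holds \((x+y)\bmod2\).
- The other tiles for stop \(j\) hold \(\lfloor u/2\rfloor\bmod2\), where \(u\) is the coordinate changed by run \(j\).
- The tile for stop \(k+2\) holds the parity of the coordinate changed by run \(k+1\).
- Every other cell is *background* and holds \((x+b)\bmod2\).

Stop 0 lies in the background.

### B. The Commands

Let \(N_j=\lceil(c_j+\tfrac12)w/p\rceil\) and \(N_{-2}=N_{-1}=0\). Run \(j\) consists of \(N_j-N_{j-2}\) commands. A *return* consists of \(\lceil2(k+4)w/p\rceil\) West commands followed by as many South commands. Let \(r\) be an odd integer of order \(\log(k+1)\). The command sequence has two parts.

**Table.** For every address \(a\), follow its staircase, sense \(r\) times at each stop, and return.

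**Survey.** For every \(1\le j\le k+1\) and every tile for stop \(j\), make the following trip \(r\) times. Follow a staircase to the tile without sensing. Sense, issue one move in the direction of run \(j-1\), sense again, and return.

### C. Memory Analysis

Each run makes the coordinate that it changes nearly uniform modulo 4. On the correct staircase these unknown residues cancel from the sum of the bits at the stops, and the sum equals \(b\) modulo 2. On every other staircase those bits are nearly independent and fair. This leads to the first result.

**Proposition 1.** *Let A 1 hold. There is a constant \(C=C(p,\epsilon)\) with the following property. For every \(k\ge1\), every square room with \(M\ge Ck^6\) cells, and every \(T\ge Ck^32^k\), there are \(2^{k+1}\) maps and one sequence of \(T\) commands such that, under the uniform prior on these maps:*

*(a) The Bayes estimate is exactly correct with probability at least 0.99.*

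*(b) Every filter with at most \(2^k/20\) bits mislabels at least \(M/4\) cells with probability at least 1/3.*

*(c) After a reordering of the same commands, a filter with \(Ck\) bits is exactly correct with probability at least 0.99.*

**Proof.** See Appendix.

Taking the largest admissible \(k\) gives, for large \(M\) and \(T\), the lower bound

\[
c\min\{T/\log^3T,\ 2^{cM^{1/6}}\},\qquad c=c(p,\epsilon)>0. \tag{4}
\]

The entire record has at most \(T\) bits, so the first term is optimal up to its logarithmic factor. Part (c) shows that memory obeys no separation principle: performing the same experiments in a different order changes the requirement exponentially. By contrast, when the pose is known, two counters per cell retain all the information under any policy.

The exponent \(1/6\) comes from laying the construction out on a grid. If the motion may be any known Markov decision process, as in [1], it disappears.

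**Corollary 1.** *For every \(k\ge1\) there is a known Markov decision process with \(M=O(k)\) states, one binary cell per state and the sensor of A 1, together with a prior and \(O_\epsilon(k^22^k)\) fixed commands, with the following properties. The Bayes estimate is correct with probability at least 0.99. Every filter with at most \(2^k/20\) bits returns a wrong map with probability at least 1/3.*

**Proof.** See Appendix.

This is a lower bound of \(2^{\Omega(M)}\) bits. The exact Bayes filter stores at most \(M2^M\) weights, so its exponential size is unavoidable in general.

## V. LANDMARK MAPPING: GAUSSIAN SENSORS

The grid construction uses unlabeled cells and a sensor that is usually off. In this section the landmarks are labeled, no detection is missed, and all noise is Gaussian. The idea is that a long turn on the spot destroys the robot's knowledge of its heading, and so acts as a free hinge. A route then becomes a mechanical linkage, and the fact that the linkage can be assembled imposes an inequality on the map.

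### A. The Maps

Fix integers \(d\ge3\), \(q\ge2\), \(K\ge1\) and \(1\le n\le q^{d-2}/d\). The squared norm takes at most \(dq^2\) values on \(\{1,\dots,q\}^d\). Hence this cube contains a set \(A\) of \(n\) vectors of equal norm, which are the addresses. Set

\[
Q=25K^2,\quad B=Q(dq^2+2),\quad D=3B^3,\quad \eta=\frac1{10B},\quad \ell=(d+3)D.
\]

The geometry is described in units of an integer scale \(\Lambda\ge10B\), chosen later. In these units the sensor range is \(1/\Lambda\).

For \(\alpha\in A\) and \(b\in\{0,1\}\), let \(\theta=2b-1\) and

\[
x=(\alpha_1,\dots,\alpha_d,\ Qb,\ Q(1-b)).
\]

There are \(M=d+5\) landmarks:

\[
m_0=0,\qquad m_j=m_{j-1}+D+x_j\quad(1\le j\le d+2), \tag{5}
\]
\[
m_{d+3}=Z:=\tfrac12(m_d+m_{d+2}),\qquad m_{d+4}=Z+\theta Z(1+i). \tag{6}
\]

Call \(m_{d+3}\) the *hub*, \(m_{d+1}=Z+\theta Q/2\) the *target*, and \(m_{d+4}\) the *beacon*. Only the target and the beacon depend on \(b\). Note that \((d+1)D\le Z\le(d+2)D\).

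### B. The Routes

A *move* is a polygonal path of at most seven segments, each of length at most \(2\ell\). Each segment is driven forwards in \(L=2\Lambda\ell\) equal steps. At each interior vertex, one further step turns the robot through an angle in \((-\pi,\pi]\). A move thus takes at most \(8L\) steps. A move with one segment is a *drive*.

Every move is preceded by a *spin*, in which the robot stays in place for \(N\) steps and turns at a constant rate. The total turn \(\Theta\) is determined modulo \(2\pi\) by the geometry, and the number of extra revolutions is free.

Fix a table \(\beta\in\{0,1\}^A\) and put \(b=\beta_\alpha\). All laps start and end at \(P_0=iB\).

**Lap \(a\), for \(a\in A\).** Define weights and arm lengths by

\[
W=(Qa_1,\dots,Qa_d,\ 2-\beta_a,\ 1+\beta_a),\qquad S=Q|a|^2+Q,\qquad r_j=\frac{S+1}{2W_j}, \tag{7}
\]

for \(1\le j\le d+2\), and let \(r_0=r_1\) and \(r_{d+3}=r_{d+2}\). Then \(S+1\le B\), \(\sum_jW_j\le B\) and \(1/2\le r_j\le B/2\).

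Given unit vectors \(u_0,\dots,u_{d+2}\), *probe \(j\)* is the move

\[
m_j+r_ju_j\ \to\ m_j\ \to\ m_j+r_{j+1}u_j.
\]

The lap performs probes \(0,\dots,d+2\) in order, joined by drives. The \(u_j\) are chosen so that each of these drives has length exactly \(D\):

\[
|D+x_j+r_j(u_j-u_{j-1})|=D,\qquad 1\le j\le d+2. \tag{8}
\]

Each end of this chain is within distance \(\ell\) of \(P_0\). It is joined to \(P_0\) by two drives of length \(\ell\), meeting at the higher of the two possible points, with ties broken arbitrarily.

**Closing lap.** Let \(P_1=Z+iD\). The lap has five moves:

1. the *survey* \(P_0\to m_0\to m_d\to P_1\to Z\to P_1\to m_{d+2}\to P_1\);
2. a drive to \(Z-\theta Q\);
3. the *pointer* \(Z-\theta Q\to m_{d+1}\to m_{d+4}\to m_{d+1}\to Z-\theta Q\), which passes over the hub;
4. a drive to \(P_1\);
5. a drive to \(P_0\).

The route consists of \(R\) copies of each lap \(a\), in a fixed order, followed by \(R\) copies of the closing lap. The family \(\mathcal F\) contains these scenarios for all \(\alpha\), all \(\beta\) and all numbers of extra revolutions. They have a common number \(V\) of spins and a common duration \(T\), with

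\[
V\le(n+1)R(2d+9),\qquad T\le V(N+8L). \tag{9}
\]

### C. Memory Analysis

The *template* of a lap consists of its schedule of sightings and the noiseless values of all its readings, except the turn readings during spins. The first two lemmas show that the address stays hidden until the closing lap.

**Lemma 2.** *For all \(\alpha,\beta\) and \(a\), the equations (8) have a solution with \(\operatorname{Im}u_j\ge1/(2B)\) for all \(j\). With this choice, no landmark is sighted during a spin. The template of lap \(a\) depends only on \((a,\beta_a)\), and the template of the closing lap depends only on \(\alpha\).*

**Lemma 3.** *Let \(s^2=\sigma^2N\ge16\). Draw the total turn of a spin from \(c+2\pi\mathbb Z\), with probabilities proportional to \(e^{-\Theta^2/2s^2}\). Then the law of its turn readings is within total variation distance \(4e^{-s^2/4}\) of a law that does not depend on \(c\).*

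The next two lemmas show that the templates nevertheless determine the map. Consider a scenario in \(\mathcal F\) and any other configuration, written with primes. Tolerances here are in the original units.

- The configuration *fits a move within \(\tau\)* if some orientation-preserving rigid motion carries the two endpoints of the move, and every landmark sighted in it, to within \(\tau\) of their primed counterparts.
- It *fits a spin within \(\tau\)* if its positions at the two ends of the spin differ by at most \(\tau\).

**Lemma 4.** *Consider a move or spin of at most \(\nu\) steps. Suppose that the readings predicted by the primed configuration, on the same schedule, differ from the template there by a vector of Euclidean norm at most \(\delta\). Then the configuration fits within \(4\nu^{3/2}\delta\).*

**Lemma 5.** *Suppose that a configuration fits, within \(\eta\Lambda\), every move and spin in one copy of lap \(\alpha\) and in one copy of the closing lap. Then*

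\[
\operatorname{dist}(m',m)\le\rho:=\Lambda(d+2)D/K\le\operatorname{diam}(m)/K.
\]

The lemmas are proved in the Appendix. They give the main result.

**Proposition 2.** *Let A 2 hold, with any \(\sigma>0\). Let \(d\ge3\), \(q\ge2\), \(K\ge1\) and \(1\le n\le q^{d-2}/d\) be integers. There is a family of scenarios with \(M=d+5\) landmarks and common duration*

\[
T\le C_\sigma\,n\,(dqK)^C,
\]

*where \(C\) is absolute and \(C_\sigma\) depends only on \(\sigma\), such that:*

*(a) One certifying mapper achieves \(\operatorname{dist}(\hat m,m)\le\hat\rho\le\operatorname{diam}(m)/K\) with probability at least 0.99 in every scenario of the family.*

*(b) For every filter with at most \(n/20\) bits, some scenario of the family gives \(\operatorname{dist}(\hat m,m)>\operatorname{diam}(m)/8\) with probability at least 1/3.*

**Proof.** See Appendix.

Fix \(\sigma\) and \(K\). With \(q=2\), the proposition gives the bound \(\min\{T,2^M\}/\mathrm{poly}(M)\) for routes of duration at most \(T\). Thus \(O(\log T)\) landmarks can force \(T/\mathrm{polylog}(T)\) bits, while the whole record has only \(O(T)\) numbers. With \(M\) fixed and \(q\to\infty\), the bound is of order \(T^{1-C'/M}\) for an absolute constant \(C'\).

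The certifying mapper above is built for this family, although its certificate is valid in every scenario. For accurate sensors, a separation also holds against the usual batch estimator.

**Proposition 3.** *There are absolute constants \(c,\sigma_0>0\) such that, under A 2 with any \(\sigma\le\sigma_0\), there is a family of scenarios with eight landmarks and common duration \(T\le\sigma^{-3}\) for which:*

*(a) In every scenario, with probability at least 0.99, every batch least-squares solution has error at most \(\sigma^c\operatorname{diam}(m)\).*

*(b) For every filter with at most \(\sigma^{-c}\) bits, and hence for every filter with at most \(T^{c/3}\) bits, some scenario gives an error above \(\operatorname{diam}(m)/8\) with probability at least 1/3.*

**Proof.** See Appendix.

## VI. DISCUSSION

These results place the trade-off described in [1] in the SLAM problem itself. No reformulation can give a small filter that is comparable to full-record estimation on every route. In particular, a particle filter with \(\mathrm{poly}(M,\log T)\) bits per particle needs exponentially many particles in \(M\) on the instances of Proposition 2 with \(q=2\) and the largest \(n\). A guarantee for a compact mapper must restrict the routes or the maps, assume a source of localization, or let the mapper influence the plan.

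There is no conflict with the convergence theorems of [1], [2], which assume such a source and are asymptotic. The present bounds are for finite horizons and specially constructed routes, and they say nothing about typical ones. The grid result uses stalling noise, sensing on command and a structured prior. The landmark results use routes that depend on the map and are seen only through the sensors. For least squares, only the power-law separation of Proposition 3 is proved, and it concerns the global minimizer.

The closest classical result is the nonexistence of *exact* finite-dimensional filters for some nonlinear systems, such as the cubic sensor [14]. The bounds here are quantitative and exclude even coarse approximation. Memory lower bounds for learning from independent samples appear in [15], [16]. The present setting differs in that the order of the experiments is essential, as Proposition 1(c) shows.

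Several ingredients are borrowed. Encoding parity in a hidden Markov model is familiar from hardness results for learning [17]. Computing with linkages goes back to Kempe [18]. Index reductions with points on a sphere are used in geometric streaming [19], and the choice of a well-populated lattice sphere is Behrend's [20]. Lemma 3 is a one-dimensional instance of lattice smoothing [21]. The contribution here is the realization of the conditional laps in the two SLAM models, and the resulting memory bounds.

## APPENDIX

### A. Proof of Lemma 1

Work in the ideal experiment and fix the seed. Let \(U\) be the state of the filter after \(Y_1\). Since the bits of \(\beta\) are independent,

\[
\sum_aI(\beta_a;U)\le I(\beta;U)\le n/20.
\]

The pair \((\alpha,Y_2)\) is independent of \((\beta,U)\), so

\[
H(b\mid U,\alpha,Y_2)=\frac1n\sum_aH(\beta_a\mid U)\ge0.95.
\]

The binary entropy of 0.36 is less than 0.95. By Fano's inequality, every guess based on \((U,\alpha,Y_2)\) fails with probability above 0.36. Averaging over the seed and returning to the real experiment leaves at least 0.35. ∎

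### B. Proof of Proposition 1 and Corollary 1

Let \(r\) be the least odd integer above \(C_1\log(k+1)\), and let \(w=\lceil C_0k^2\rceil\ge16\). The constant \(C_1\) is chosen first and \(C_0\) second, both depending only on \(p\) and \(\epsilon\). The construction fits in a square of side \((k+4)w=O(k^3)\). There are at most \(2^k+4(k+1)r\) trips, each of \(O(k^3)\) commands. Any remaining time is filled with West commands.

*Idealization.* Consider a trip that starts at the corner. In the absence of walls, the coordinate \(X_j\) reached by run \(j\) has law \(\mathrm{Bin}(N_j,p)\). Its mean is within 1 of the center of the strip, and \(N_j\le(k+4)w/p\). By Hoeffding's inequality,

\[
P(|X_j-pN_j|\ge w/4)\le2e^{-pw/(8(k+4))}.
\]

Outside these events, no wall is hit on the way out and every stop is in its intended tile, even after the extra survey move. By Chernoff's inequality, the return then fails to reach the corner with probability at most \(2e^{-(k+4)w/4}\).

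Each run has at least \(w/2\) commands. The nontrivial Fourier coefficients of one step modulo 4 have modulus at most \(\sqrt{1-2p(1-p)}\). The displacement of a run modulo 4 is therefore within \(2e^{-p(1-p)w/2}\) of uniform in total variation. Different runs have independent displacements.

For large \(C_0\), these error probabilities sum to less than 0.001 over all trips. Up to that error, the process agrees with an ideal one in which every stop reads its intended pattern, and the residues \(X_j\bmod4\) are independent and uniform within and across trips.

*The table.* Write \(X_j\equiv l_j+2h_j\pmod4\), with independent fair bits \(l_j,h_j\). On the staircase \(a=\alpha\), the cell values at the stops are, modulo 2,

\[
b+l_0,\quad l_0+l_1,\quad\dots,\quad l_k+l_{k+1},\quad l_{k+1}. \tag{10}
\]

The only linear dependence among these forms in the \(l_j\) is their total sum. Hence the vector (10) is uniform among the vectors of parity \(b\).

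If \(a\ne\alpha\), at least one entry \(l_{j-1}+l_j\) is replaced by \(h_j\). The forms are then linearly independent, and the vector is uniform on \(\{0,1\}^{k+3}\).

Let \(\beta_a\) be the parity of the vector for staircase \(a\). Since \(b\) is fair, the \(2^k\) vectors are independent and uniform given any value of \(\alpha\), and \(b=\beta_\alpha\). The table readings are independently corrupted copies of their entries. The ideal survey never senses the background, so it depends only on \(\alpha\) and fresh randomness. Lemma 1 applies.

At most \(4k+5\le(k+4)^2/2\) tiles are not background. The two maps with a given address thus differ in at least \(M/2\) cells. Given \(\alpha\), an estimate with fewer than \(M/4\) errors determines \(b\). This proves (b).

*Decoding.* The two readings of a survey trip disagree with probability \(\frac12-2\epsilon^2\) in an unmarked tile, and with probability \(\frac12-2\epsilon^2+4p\epsilon^2\) in a marked one. For large \(C_1\), Hoeffding's inequality shows that the following both hold with probability at least 0.995. The disagreement counts identify all marked tiles, and hence \(\alpha\). The majority votes at the stops of staircase \(\alpha\) recover (10), and hence \(b\). The Bayes estimate succeeds at least as often as this decoder, which proves (a).

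If the survey comes first, the same decoder needs to keep only \(\alpha\), one counter and one parity bit. This proves (c).

*The corollary.* Take the states to be the pairs consisting of a tile and an element of \(\mathbb Z_4^2\). Only the \(O(k)\) special tiles and one background tile are used, with the same patterns. A command selects a tile and replaces a chosen coordinate by a uniform residue. This realizes the ideal table exactly. In the survey, the extra move resamples the coordinate of run \(j-1\), which changes a marked value with probability \(1/2\). The preceding arguments apply, and each trip takes \(O(kr)\) commands. ∎

### C. Proof of Lemma 2

By (7),

\[
\langle W,x\rangle=Q\langle a,\alpha\rangle+Q+Q\,\mathbf 1\{b\ne\beta_a\}.
\]

For \(a=\alpha\) this equals \(S\). For \(a\ne\alpha\), the integer \(|a|^2-\langle a,\alpha\rangle=|a-\alpha|^2/2\) is positive. Hence \(\langle W,x\rangle\le S\) in every case, and

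\[
\sum_{j=1}^{d+2}\frac{x_j+\eta}{r_j}\le\frac{2(S+\eta B)}{S+1}\le2-\frac1B. \tag{11}
\]

Take the \(u_j\) on the upper unit semicircle, starting with \(\operatorname{Re}u_0=1-1/(2B)\). Given \(u_{j-1}\), let \(\operatorname{Re}u_j=\operatorname{Re}u_{j-1}-t\), where \(0\le t\le(x_j+\eta)/r_j\). By (11), all such choices keep \(|\operatorname{Re}u_j|\le1-1/(2B)\), and so \(\operatorname{Im}u_j\ge1/(2B)\).

At \(t=0\), the left side of (8) is \(D+x_j\ge D\). At the largest \(t\), its square is at most \((D-\eta)^2+B^2/4\le D^2\). By continuity, some \(t\) solves (8).

It remains to check the sightings. The sensor range is less than \(1/(4B)\).

- Outside the pointer, the route lies in the closed upper half-plane and in the disc \(|z|\le(d+4)D\). The beacon either equals \(-iZ\) or has modulus \(\sqrt5Z>(d+4)D+1\). It is therefore seen only in the pointer.
- The other landmarks lie on the real axis, at least \(Q/2\) apart. The drives and spins of lap \(a\) have height at least \(1/(4B)\), so they see nothing.
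- The line of probe \(j\) misses every other landmark on the axis by at least \(Q/(4B)\). The probe sees only \(m_j\), which is straight ahead or straight behind.

The template of lap \(a\) is thus determined by \(\ell\), \(D\) and the \(r_j\), and hence by \((a,\beta_a)\).

In the closing lap, the survey does not depend on \(b\), and it stays at least \(Q/2\) from both possible targets. The three drives stay at least \(Q/2\) from every landmark, and their lengths do not depend on \(b\). All spins occur at endpoints of these drives. The pointer stays at least \(D/2\) from every landmark except the hub, target and beacon. Changing \(b\) rotates the pointer and these three landmarks through \(\pi\) about \(Z\), which leaves its readings unchanged. ∎

### D. Proof of Lemma 3

The turn readings are \(\Theta/N+\sigma\gamma_t\). Their deviations from their average are independent of their sum and have a fixed law. It suffices to consider the sum, which is \(\Theta\) plus an independent \(N(0,s^2)\) variable.

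Let \(f_\tau\) be the \(N(0,\tau^2)\) density. Completing the square shows that the sum has density

\[
f_{\sqrt2s}(y)\,\frac{\sum_\Theta f_{s/\sqrt2}(\Theta-y/2)}{\sum_\Theta f_s(\Theta)},
\]

where \(\Theta\) runs over \(c+2\pi\mathbb Z\). By Poisson summation, for any real \(c'\),

\[
2\pi\sum_{\Theta\in c'+2\pi\mathbb Z}f_\tau(\Theta)=1+2\sum_{j\ge1}e^{-j^2\tau^2/2}\cos(jc').
\]

For \(\tau\ge s/\sqrt2\), this is within \(3e^{-s^2/4}\) of 1. The ratio above is therefore within \(7e^{-s^2/4}\) of 1, uniformly in \(y\) and \(c\). The total variation distance from \(N(0,2s^2)\) is at most half of this. ∎

### E. Proof of Lemma 4

In a spin the true translations vanish, so the primed displacement is at most \(\sqrt\nu\,\delta\).

In a move, align the two initial poses by a rigid motion. The headings then differ by at most \(\sqrt\nu\,\delta\) at every step. The true steps have length at most 1, so the positions differ by at most \(\sqrt\nu\,\delta+\nu^{3/2}\delta\). A sighted landmark is within distance 1 of the true position, so its discrepancy is larger by at most \(\delta+\sqrt\nu\,\delta\). The total is at most \(4\nu^{3/2}\delta\). ∎

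### F. Proof of Lemma 5

Work in units of \(\Lambda\), and write \(h_k=m'_k-m_k\). The survey sights every landmark except the target and the beacon. After a rigid motion of the whole primed configuration, it may therefore be assumed that

\[
|h_k|\le\eta\qquad(k\ne d+1,\ d+4). \tag{12}
\]

Consider lap \(\alpha\). Since probe \(j\) is fitted, there is a unit vector \(u'_j\) such that its primed endpoints are within \(2\eta\) of \(m'_j+r_ju'_j\) and \(m'_j+r_{j+1}u'_j\). Between consecutive probes lie two spins and a drive, whose total primed displacement is at most \(D+4\eta\). Thus

\[
|m'_j-m'_{j-1}+r_j(u'_j-u'_{j-1})|\le D+8\eta.
\]

Taking real parts gives

\[
x_j+\operatorname{Re}(h_j-h_{j-1})\le r_j\operatorname{Re}(u'_{j-1}-u'_j)+8\eta.
\]

Multiply by \(W_j\) and sum over \(j\). Since \(W_jr_j=(S+1)/2\), the terms in \(u'\) telescope to at most \(S+1\). On this lap, \(\langle W,x\rangle=S\) and \(W_{d+1}-W_{d+2}=-\theta\). Together with (12), this yields

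\[
-\theta\operatorname{Re}h_{d+1}\le1+8\eta B+2\eta B=2. \tag{13}
\]

Let the unit complex number \(\lambda\) be the rotation in the fit of the pointer. That fit moves the hub by at most \(2\eta\), by (12). Hence

\[
|h_k-(\lambda-1)(m_k-Z)|\le3\eta\qquad(k=d+1,\ d+4). \tag{14}
\]

For the target, \(m_{d+1}-Z=\theta Q/2\). Then (13) and (14) give \((1-\operatorname{Re}\lambda)Q/2\le2+3\eta\). It follows that \(|\lambda-1|^2\le9/Q\), that is, \(|\lambda-1|\le3/(5K)\). By (14), both remaining errors are at most

\[
3\eta+\frac{3\sqrt2\,Z}{5K}\le\frac ZK.
\]

Finally, \(Z\le(d+2)D\le m_{d+2}-m_0\le\operatorname{diam}(m)\). ∎

### G. Proof of Proposition 2

*Parameters.* Set

\[
\Lambda=10B,\quad \nu=5(2d+9)(N+8L),\quad g=\ln(900n),\quad R=\lceil g\nu(1+512\sigma^2\nu^3)^2\rceil.
\]

At most one landmark is sighted per step, so every template has at most \(\nu\) real coordinates. Choose \(N\) so that

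\[
4Ve^{-\sigma^2N/4}\le0.01. \tag{15}
\]

Since \(V\) grows only polynomially in \(N\), some \(N=O_\sigma(\log(ndL))\) suffices. Also \(\log n\le d\log q\). Hence \(L\), \(N\) and \(R\) are polynomial in \(d,q,K\), and (9) gives the stated duration.

*Part (b).* Draw \(\alpha\) and \(\beta\) uniformly, and draw the total turns independently as in Lemma 3. Replace the turn readings of every spin by an independent sample from the fixed law of that lemma. By (15), the joint law changes by at most 0.01.

Split the record just before the first closing lap. By Lemma 2, the modified first part is generated from \(\beta\) and fresh noise, and the modified second part from \(\alpha\) and fresh noise. Lemma 1 applies.

In units of \(\Lambda\), the distance from \(m_0\) to the beacon is \(Z\) if \(b=0\) and \(\sqrt5Z\) if \(b=1\). In both cases \(\operatorname{diam}(m)\le\sqrt5Z\). An estimate with error at most \(\operatorname{diam}(m)/8\) gives this distance to within

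\[
\sqrt5Z/4<(\sqrt5-1)Z/2.
\]

Since \(Z\) is a function of \(\alpha\), such an estimate determines \(b\). The filter therefore fails with average probability above 1/3, and hence with probability above 1/3 in some fixed scenario. This argument holds for any \(R\ge1\) and \(\Lambda\ge10B\), provided that (15) holds.

*Part (a).* The mapper divides the record into the \(n+1\) blocks of \(R\) laps, whose times are fixed. Block \(a\) has two candidate templates, and the closing block has \(n\). A candidate is rejected if its sighting schedule does not match in every lap. Otherwise, let \(f\le\nu R\) be the number of real readings to which its \(R\) copies assign values. It is accepted if the squared distance between those readings and those values is at most \(\sigma^2f+\kappa\), where

\[
\kappa=2\sigma^2(\sqrt{\nu Rg}+g).
\]

Suppose that, for some \(a\) and \(b'\), both the closing template for \(a\) and the lap template \((a,b')\) are accepted. The mapper takes the first such pair and returns the map with address \(a\) and bit \(b'\), with radius \(\rho\). If there is no such pair, it returns an infinite radius.

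Fix an arbitrary scenario, not necessarily in \(\mathcal F\). For a candidate with matching schedule, the vector of differences is \(\Delta+\sigma\Gamma\), where \(\Delta\) is deterministic and \(\Gamma\) is standard Gaussian. By (1) and the Gaussian tail bound, the inequalities

\[
\sigma^2\big|\,\|\Gamma\|^2-f\,\big|\le\kappa,\qquad\langle\Delta,\Gamma\rangle\ge-\sqrt{2g}\,\|\Delta\|
\]

hold for all such candidates with probability at least \(1-9ne^{-g}=0.99\). On this event,

\[
\|\Delta+\sigma\Gamma\|^2\ge\tfrac12\|\Delta\|^2-4\sigma^2g+\sigma^2f-\kappa.
\]

Acceptance then implies \(\|\Delta\|^2\le4\kappa+8\sigma^2g\le8\kappa\). In at least one of the \(R\) laps, the squared deviation from the template is at most

\[
8\kappa/R\le32\sigma^2\sqrt{\nu g/R}\le1/(16\nu^3).
\]

Take as reference a member of \(\mathcal F\) with the returned address and bit, and regard the actual scenario as the primed configuration. By Lemma 4, it fits the two laps just found within \(1=\eta\Lambda\). By Lemma 5, the returned map has error at most \(\rho\). The mapper is therefore certifying.

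In a scenario of \(\mathcal F\), the true templates have \(\Delta=0\) and are accepted on the same event. The returned radius is then \(\rho\le\operatorname{diam}(m)/K\). ∎

### H. Proof of Proposition 3

Take \(d=3\), \(K=n=\lceil20\sigma^{-c}\rceil\), \(q=3n\) and \(R=1\). Then \(M=8\) and \(V\le15(n+1)\). Let

\[
N=\lceil4\sigma^{-2}\ln(400V)\rceil.
\]

Then (15) holds and \(s^2=\sigma^2N=O(\log n)\). Part (b) follows from the preceding proof. For part (a), assume for now that \(\sigma\le L^{-3/2}\). Let \(J\) be the sum of squared residuals divided by \(\sigma^2\).

*A configuration of small cost.* Keep the true map and the true poses in every move. In each spin, use the turns \(\omega_t-\sigma\bar\gamma\), where \(\bar\gamma\) is the average turn noise in that spin. They add up to the true total turn, at a cost \(N\bar\gamma^2\) of mean 1.

Let \(\tilde\phi_t\) be the resulting headings, which are independent of the translation noise. Put \(F=\sum_te^{i\tilde\phi_{t-1}}v_t\), and use the body-frame translations \(v_t-e^{-i\tilde\phi_{t-1}}F/N\). Their total displacement is zero. Since \(v_t=\sigma\xi_t\) in a spin, their cost \(|F|^2/(N\sigma^2)\) has mean 2. No sightings are recorded in spins.

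The moves contain at most \(40LV\) real readings, so the total cost of this configuration has mean at most \(43LV\). By Markov's inequality, with probability at least 0.995 it is at most

\[
\bar J=8600LV.
\]

On that event, every minimizer has cost at most \(\bar J\), and the noise in all the moves has norm at most \(\sigma\sqrt{\bar J}\).

*Fit of the moves.* In the moves, the readings predicted by a minimizer differ from the noiseless ones by at most \(2\sigma\sqrt{\bar J}\). By Lemma 4, it fits every move within \(8(8L)^{3/2}\sigma\sqrt{\bar J}=O(\sqrt{\bar J})\).

*Fit of the spins.* Number the steps of a spin from 1 to \(N\). Let \(\psi_t\) be the sum of its first \(t\) turn readings, and set

\[
X=N^{-1/2}\max_{t\le N}\Big|\sum_{j\le t}e^{i\psi_{j-1}}\xi_j\Big|.
\]

The \(\psi_t\) are independent of the \(\xi_t\), so Doob's inequality gives \(EX^2\le8\). With probability at least 0.995, every spin has \(X\le40\sqrt V\).

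The headings of a minimizer have the form \(\phi'_t=\psi_t+\chi_t\), where the increments of \(\chi\) are, up to sign, its turn residuals. By the Cauchy–Schwarz inequality, \(\chi\) has total variation at most \(s\sqrt{\bar J}\). Summation by parts gives

\[
\Big|\sum_te^{i\phi'_{t-1}}\sigma\xi_t\Big|\le sX\big(1+s\sqrt{\bar J}\big).
\]

The translation residuals add at most \(s\sqrt{\bar J}\) to the displacement.

*Choice of scale.* With probability at least 0.99, every minimizer thus fits all moves and spins within

\[
O(s^2V\sqrt L)=O(s^2V\sqrt{\ell\Lambda}).
\]

The quantities \(s\), \(V\), \(\ell\) and \(1/\eta\) are bounded by fixed powers of \(n\). Taking \(\Lambda\) to be a sufficiently large fixed power of \(n\) makes this tolerance at most \(\eta\Lambda\). Lemma 5 then bounds the error by \(\operatorname{diam}(m)/n\le\sigma^c\operatorname{diam}(m)\).

Finally, \(L\) is bounded by a fixed power of \(n\). For sufficiently small absolute constants \(c\) and \(\sigma_0\), the assumption \(\sigma\le L^{-3/2}\) holds, and (9) gives \(T\le\sigma^{-3}\). ∎
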